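# The Exact First- and Second-Order Rate-Exponent Regions of Gaussian Integrated Sensing and Communications With Variable-Length Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate-exponent region of Gaussian communication and binary state detection with variable-length codes of mean length $\ell$, under an expected-energy constraint. If the decoder ends the transmission and the decoding error vanishes, the region is a rectangle whose corner dominates the known variable-length inner bounds. If the detector also takes part in the stopping decision, the largest exponent is four times as large. With common randomness, we obtain the exact region for every fixed decoding error probability. For decoder-terminated stop-feedback codes with decoding error $o(\ell^{-1/2})$, we then show that sensing and communications compete at order $\sqrt\ell$, and we give the optimal trade-off curve explicitly. Feeding the channel output back to the encoder removes this trade-off.

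## I. Introduction

An Integrated Sensing and Communications (ISAC) system uses one waveform to carry a message and to probe its environment. For a state that stays fixed during the transmission, performance is described by the achievable pairs of communication rate and detection error exponent [1]–[3]. Joudeh and Willems [1] showed that, in Gaussian noise, fixed-length codewords of equal energy attain both the capacity $C$ and the best exponent $E_s$.

Variable-Length Feedback (VLF) codes have two advantages over fixed-length codes [4], [5]. They approach capacity without a square-root back-off, and at error probability $\omega$ they attain the rate $C/(1-\omega)$. Papoutsidakis and Alexandropoulos [6] asked what such codes cost in sensing. Their Theorems 1 and 2 give inner bounds based on Gaussian-mixture and signed-$\chi$ inputs. These bounds lose exponent as the rate approaches $C$, and they come with no converse. We know of no later improvement for this model.

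In this paper, we solve the problem under an expected-energy constraint.

- Theorem 1 gives the exact region for every $\omega\in[0,1)$ and for two stopping rules, using common randomness when $\omega>0$. There is a trade-off exactly when $\omega>0$. For $\omega=0$, Corollary 1 attains $(C,E_s)$ with a stop-feedback code whose message size is within a logarithmic term of $\ell C$.
- Theorem 2 gives the exact second-order region of decoder-terminated stop-feedback codes with decoding error $o(\ell^{-1/2})$. Either square-root back-off can be made arbitrarily small, but the other then grows without bound.
- Theorem 3 shows that, with output feedback and common randomness, both back-offs vanish together.

Several ingredients have precedents. Threshold decoding and the random abandonment of a transmission come from [4]. The gain from letting the detector stop is that of Wald's sequential test [7], and sequential ISAC was studied in [8]. A square-root penalty caused by two stopping requirements appears in the work of Trillingsgaard *et al.* [9] on discrete broadcast channels. Here the second requirement concerns energy, which the code may spread over time in any way, so the converse must cover all power profiles.

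*Notation:* Logarithms are natural, and $x^+=\max(x,0)$. The $\mathcal N(0,v)$ density is $\phi_v$, and $Q$ is the standard Gaussian tail function. Asymptotic statements refer to $\ell\to\infty$.

## II. System Model and Analysis Objective

As in [6], the decoder and the detector observe, respectively,
$$
\tilde Y_i=X_i+\tilde Z_i,\qquad Y_i=SX_i+Z_i .
$$
The state $S$ is uniform on $\{0,1\}$ and the message $W$ is uniform on $\{1,\dots,M\}$. We normalize so that $\tilde Z_i\sim\mathcal N(0,1)$ and $Z_i\sim\mathcal N(0,\sigma^2)$. At power $P$, the communication and sensing Signal-to-Noise Ratios (SNRs) are $\mathrm{SNR}_1=P$ and $\mathrm{SNR}_2=P/\sigma^2$. As in [4], the terminals may share a random variable $U$. The variables $S,W,U$ and all noise samples are independent.

Let $A_n=\sum_{i\le n}X_i^2$. An $(\ell,M)$ code consists of:

1. encoders $X_n=f_n(U,W)$ for all $n\ge1$;
2. decoders $g_n(U,\tilde Y^n)$;
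3. detectors $d_n(U,W,X^n,Y^n)$;
4. a stopping time $\tau$ such that
$$
\mathbb E[\tau]\le\ell,\qquad \mathbb E[A_\tau]\le P\ell. \tag{1}
$$

Its error probabilities are $\omega_\ell=\Pr[g_\tau\ne W]$ and $\epsilon_\ell=\Pr[d_\tau\neq S]$.

Under *decoder termination*, $\tau$ is a stopping time of $\sigma(U,\tilde Y^n)$. Under *joint termination*, it is a stopping time of $\sigma(U,W,\tilde Y^n,Y^n)$. The encoders above use *stop feedback* only, as in [6]. With *output feedback*, $f_n$ may also depend on $\tilde Y^{n-1}$ and, under joint termination, on $Y^{n-1}$.

Two points differ from the wording of [6]. First, the power constraint there bounds only $\lim_n A_n/n$. This leaves every finite prefix unrestricted, so no converse could hold. We use the expected-energy constraint (1), as in [5]; the independent inputs of [6] meet it by Wald's identity. Second, [6] writes the filtration in terms of $Y^n$, while its block diagram and its reference to [4] describe decoder termination. We take decoder termination as the main model. The converse for joint termination covers both readings.

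**Definition 1.** A pair $(R,E)\in[0,\infty)^2$ is $\omega$-achievable if there are $(\ell,M)$ codes with
$$
\limsup\omega_\ell\le\omega,\qquad \liminf\frac{\log M}{\ell}\ge R,\qquad \liminf\frac1\ell\log\frac1{\epsilon_\ell}\ge E.
$$
The closure of the set of these pairs is $\mathcal R_\omega$.

The region studied in [6] is $\mathcal R_0$. For $p\geq0$, put
$$
C_p=\tfrac12\log(1+p),\qquad \lambda_p=\frac1{2(1+p)},\qquad \mu_p=C_p-p\lambda_p ,
$$
and omit the subscript when $p=P$. The function $\mu_p$ increases strictly from $\mu_0=0$, and concavity gives $C_p\le\mu+\lambda p$. Finally, let $E_s=\mathrm{SNR}_2/8$.

**Definition 2.** A pair $(r,s)\in\mathbb R^2$ is second-order achievable if there are decoder-terminated stop-feedback codes with $\omega_\ell=o(\ell^{-1/2})$ and
$$
\log M\ge \ell C-r\sqrt\ell-o(\sqrt\ell),\qquad
\log\frac1{\epsilon_\ell}\ge E_s\,(\ell-s\sqrt\ell)-o(\sqrt\ell).
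$$
The closure of the set of these pairs is $\mathcal L$.

The condition on $\omega_\ell$ keeps the gain from abandoned transmissions below order $\sqrt\ell$.

## III. Detection Error Probability

Under decoder termination, $(U,W,\tau,X^\tau)$ is independent of $S$ and of the sensing noise. The maximum-likelihood detector is therefore optimal, and we assume that it is used. Conditioning on the input, as in [6, Sec. III], gives
$$
\epsilon_\ell=\mathbb E\,Q\!\left(\frac{\sqrt{A_\tau}}{2\sigma}\right)\ge Q\!\left(\frac{\sqrt{P\ell}}{2\sigma}\right). \tag{2}
$$
The inequality holds because $a\mapsto Q(\sqrt a)$ is convex and decreasing. If $A_\tau\ge a$ always, then $\epsilon_\ell\le e^{-a/(8\sigma^2)}$. Conversely, $Q(x)\ge x\phi_1(x)/(1+x^2)$ gives, for large $a$,
$$
\Pr[A_\tau<a]\le\frac{\epsilon_\ell}{Q(\sqrt a/(2\sigma))}\le\epsilon_\ell\, e^{a/(8\sigma^2)+O(\log a)}. \tag{3}
$$

For joint termination, we use the log-likelihood ratio of $S=1$ against $S=0$,
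$$
\Lambda_n=\sigma^{-2}\sum_{i\le n}\left(X_iY_i-X_i^2/2\right).
$$
Set $E_{\max}=E_s$ under decoder termination and $E_{\max}=4E_s$ under joint termination.

**Lemma 1.** Suppose that $\liminf\ell^{-1}\log(1/\epsilon_\ell)\ge\beta E_{\max}$, with or without output feedback. Then $\Pr[A_\tau<bP\ell]\to0$ for every $b<\beta$. In particular, $\beta\le1$.

*Proof.* We may assume $b>0$. For decoder termination, apply (3). For joint termination, take $b<b'<\beta$ and $\theta=b'P\ell/(2\sigma^2)$. A change of measure at time $\tau$ gives
$$
\Pr[\Lambda_\tau\le\theta\mid S=1]\le\Pr[d_\tau=0\mid S=1]+e^\theta\Pr[d_\tau=1\mid S=0]\le2(1+e^\theta)\epsilon_\ell\to0.
$$
Given $S=1$, the difference $\Lambda_\tau-A_\tau/(2\sigma^2)$ is a stopped martingale with second moment at most $2P\ell/\sigma^2$. Chebyshev's inequality yields $\Pr[A_\tau<bP\ell\mid S=1]\to0$. The case $S=0$ is the same with $-\Lambda_\tau$. The bound $\beta\le1$ now follows from (1). ∎

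## IV. The Rate-Exponent Region

### A. Information Density

Let $\jmath_p(x,y)=\log[\phi_1(y-x)/\phi_{1+p}(y)]$. Expanding the squares gives
$$
\jmath_p(x,x+z)=\mu_p+\lambda_px^2+\xi_p(x,z),\qquad \xi_p(x,z)=\lambda_p\big(2xz-p(z^2-1)\big). \tag{4}
$$
The terms $\xi_p(X_i,\tilde Z_i)$ are martingale differences for the filtration $\sigma(U,W,S,Z^n,\tilde Z^n)$. For stopping times $\nu\le\tau$ of this filtration with finite mean length and energy,
$$
\mathbb E\Big[\Big(\sum_{\nu<i\le\tau}\xi_p(X_i,\tilde Z_i)\Big)^2\Big]=\lambda_p^2\,\mathbb E\big[4(A_\tau-A_\nu)+2p^2(\tau-\nu)\big]. \tag{5}
$$

For a deterministic $x\in\mathbb R^n$, call $G=\sum_{i\le n}\xi_p(x_i,\tilde Z_i)$ its *noise sum*. By rotational invariance, $G$ has the law of $\lambda_p\big(2\|x\|\tilde Z_1-p\sum_{i\le n}(\tilde Z_i^2-1)\big)$. If $\|x\|^2/n$ is bounded, the Gaussian and $\chi^2$ tail bounds give a constant $c>0$ with
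$$
\Pr[|G|>u]\le4e^{-cu^2/n},\qquad 0\le u\le n. \tag{6}
$$

Define
$$
V=\frac{P(P+2)}{2(1+P)^2},\qquad \psi(z)=\mathbb E\big(\sqrt V\tilde Z_1-z\big)^+ .
$$
The function $\psi$ is a convex decreasing bijection from $\mathbb R$ onto $(0,\infty)$. It satisfies $\psi'(z)=-Q(z/\sqrt V)$ and $z+\psi(z)=\psi(-z)$.

If $n/\ell\to1$, $\|x\|^2/\ell\to P$ and $p\to P$, then $G/\sqrt\ell$ converges in law to $\mathcal N(0,V)$ and has bounded second moment. It therefore converges in the Wasserstein-1 distance, so
$$
\sup_z\left|\mathbb E\big(-G/\sqrt\ell-z\big)^+-\psi(z)\right|\to0. \tag{7}
$$

Our converses use a form of the Verdú–Han bound [10].

**Lemma 2.** For any code, with or without output feedback, and for fixed $n$, $p_1,\dots,p_n\ge0$ and $\eta>0$,
$$
\Pr\Big[g_n=W,\ \sum_{i\le n}\jmath_{p_i}(X_i,\tilde Y_i)\le\log M-\eta\Big]\le e^{-\eta}.
$$

*Proof.* Condition on $U$, $S$ and the sensing noise. On the stated event, the density of $\tilde Y^n$ given $W=w$ is at most $Me^{-\eta}\prod_i\phi_{1+p_i}(y_i)$. Integrate over the disjoint sets $\{g_n=w\}$ and average over $w$. ∎

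Our constructions use three standard facts.

- **Ville's inequality.** A nonnegative martingale of mean one ever reaches $e^\theta$ with probability at most $e^{-\theta}$.
- **Lorden's bound [11].** Let a random walk have independent increments distributed as $\zeta$, with mean $m>0$. Its mean time to reach $[b,\infty)$ from zero is at most $b^+/m+\mathbb E[\zeta^2]/m^2$.
- **Thin shells.** Let $\mathcal S(n,q)$ be the law $\mathcal N(0,q)^{\otimes n}$ conditioned on $nq\le\|x\|^2\le nq+1$. By Stirling's formula for the $\chi^2$ density, this event has probability $\Omega(n^{-1/2})$, uniformly for $q$ in compact subsets of $(0,\infty)$.

### B. The First-Order Region

**Theorem 1.** Under (1), for every $\omega\in[0,1)$,
$$
\mathcal R_\omega=\left\{(R,E):\ 0\le E\le E_{\max},\ \ 0\le R\le\frac{\log\big(1+(1-\omega E/E_{\max})\,\mathrm{SNR}_1\big)}{2(1-\omega)}\right\},
$$
where $E_{\max}=\mathrm{SNR}_2/8$ under decoder termination and $E_{\max}=\mathrm{SNR}_2/2$ under joint termination. Output feedback does not enlarge the region. In particular, $\mathcal R_0=[0,C]\times[0,E_{\max}]$, and this case needs no common randomness.

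*Proof.* Write $\beta=E/E_{\max}$ and $p=(1-\omega\beta)P$.

*Converse.* Lemma 1 gives $\beta\le1$. Apply Lemma 2 with $\eta=3\log\ell$ to every $n\le\ell^2$, and note that $\Pr[\tau>\ell^2]\le1/\ell$. It follows that
$$
\sum_{i\le\tau}\jmath_p(X_i,\tilde Y_i)\ge\log M-3\log\ell
$$
with probability at least $1-\omega-o(1)$.

Let $K=(\mu_p\tau+\lambda_pA_\tau)/\ell\geq 0$ and fix $\delta>0$. By (4) and (5), $K\ge R-\delta$ with probability at least $1-\omega-o(1)$. By Lemma 1, $K\ge\lambda_p\beta P-\delta$ with probability $1-o(1)$. Since $\delta$ is arbitrary,
$$
\mu_p+\lambda_pP\ge\liminf\mathbb E[K]\ge\lambda_p\beta P+(1-\omega)(R-\lambda_p\beta P)^+\ge(1-\omega)R+\omega\lambda_p\beta P.
$$
Thus $(1-\omega)R\le\mu_p+\lambda_pp=C_p$.

*Achievability.* Fix $\beta\in[0,1]$ and $\delta\in(0,1)$, and let $\ell'=(1-\delta)\ell$. The variable $U$ selects one of two blocks.

- With probability $\omega$, the block has length $n=1$, its symbol is $\sqrt{\beta P\ell'}$, and the decoder guesses.
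- Otherwise, it has length $n=\lceil\ell'/(1-\omega)\rceil$. It carries a code of rate $(1-\delta)C_p$ and vanishing error whose codewords all have energy $np\ge P\ell'$ [12].

In both cases $A_n\ge\beta P\ell'$. Also, $\mathbb E[n]\le\ell'+1$ and $\mathbb E[A_n]\le P\ell'+P$. Under decoder termination, take $\tau=n$. Then $\epsilon_\ell\le e^{-\beta E_s\ell'}$.

Under joint termination with $\beta>0$, extend every codeword by the constant symbol $\sqrt P$. Stop at the first $m\ge n$ with
$$
|\Lambda_m|\ge\theta=(1-\delta)\beta P\ell'/(2\sigma^2),
$$
and decide by the sign of $\Lambda_m$. Ville's inequality gives $\epsilon_\ell\le e^{-\theta}$. Given $U$, $W$ and $S=1$, the variable $\Lambda_n$ is Gaussian with variance $O(\ell)$ and mean $\theta+\Omega(\ell)$. Hence the conditional mean of $(\theta-\Lambda_n)^+$ vanishes, and the case $S=0$ is symmetric. Lorden's bound gives $\mathbb E[\tau-n]=O(1)$.

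Under either rule, (1) holds for large $\ell$. Letting $\delta\to0$ completes the proof. ∎

The rates in Theorems 1 and 2 of [6] are mutual informations of inputs $X$ of power $P$, so they are at most $C$. The corresponding exponents equal $-\log\mathbb E[e^{-X^2/(8\sigma^2)}]$, which is strictly below $E_s$ by Jensen's inequality. The single point $(C,E_s)$ therefore dominates all of them. The gap arises because an ensemble average of the detection error is governed by rare codewords of low energy.

### C. Reaching the Corner Point: A Two-Stage Code

For $\omega=0$ and decoder termination, the code above is the fixed-length code of [1]. We now reach the same corner with a sequential decoder. The first stage delivers the energy needed for sensing, and the second supplies incremental redundancy.

**Lemma 3.** Fix $p>0$. Let $n,q,\gamma$ depend on $\ell$, with $n/\ell\to1$, $q\to P$ and $\gamma/\ell\to C$. Let $G$ be the noise sum, with parameter $q$, of a word drawn from $\mathcal S(n,q)$, and put $\Delta=\mathbb E(\gamma-nC_q-G)^+$. For large $\ell$, there is a decoder-terminated stop-feedback code without common randomness such that
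$$
M=\lfloor e^\gamma\ell^{-2}\rfloor,\qquad \omega_\ell\le1/\ell,\qquad \epsilon_\ell\le e^{-nq/(8\sigma^2)},
$$
$$
\mathbb E[\tau]\le n+\Delta/C_p+O(1),\qquad \mathbb E[A_\tau]\le nq+p\Delta/C_p+O(1).
$$
The $O(1)$ terms depend only on $p$.

*Proof.* Draw the codewords independently. The first $n$ symbols follow $\mathcal S(n,q)$, and later symbols are independent $\mathcal N(0,p)$ variables. For $m\ge n$, let
$$
\imath_m(w)=\sum_{i\le n}\jmath_q(x_i(w),\tilde Y_i)+\sum_{n<i\le m}\jmath_p(x_i(w),\tilde Y_i).
$$
Let $\tau_w$ be the first $m\ge n$ with $\imath_m(w)\ge\gamma$, and let $N=\lceil\ell^2\rceil$. The decoder stops at $\tau=\min(N,\min_w\tau_w)$ and outputs a message that has reached the threshold, if there is one. Since $A_\tau\ge nq$, the bound on $\epsilon_\ell$ holds for every codebook.

An unsent codeword is independent of the output. Without the shell conditioning, $e^{\imath_m(w)}$ would be a martingale of mean one for each fixed output sequence. Ville's inequality thus gives $\Pr[\tau_w<\infty]=O(\sqrt\ell)\,e^{-\gamma}$ for an unsent $w$. Chebyshev's inequality applied to $\imath_N(W)$ gives $\Pr[\tau_W>N]=O(\ell^{-2})$. The ensemble error is therefore $O(\ell^{-3/2})$. By Markov's inequality, the codebook has $\omega_\ell\le1/\ell$ with probability tending to one.

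By (4), $\imath_n(W)\ge nC_q+G$. The later increments are independent and identically distributed with mean $C_p$. Over the ensemble, Lorden's bound and Wald's identity give
$$
\mathbb E[\tau_W-n]\le\Delta/C_p+O(1),\qquad \mathbb E[A_{\tau_W}-A_n]=p\,\mathbb E[\tau_W-n].
$$

It remains to fix a codebook. Put $\tau'=\min(\tau_W,N)\ge\tau$. Given the codebook, the means of $\tau'$ and $A_{\tau'}$ are averages of $M$ terms, each depending on one codeword. These terms are independent and have second moments $O(\ell^4)$. Both averages are therefore within $1$ of their ensemble means with probability $1-O(\ell^4/M)$, which tends to one. Some codebook thus has all the stated properties. ∎

**Corollary 1.** There are decoder-terminated stop-feedback codes satisfying (1), without common randomness, for which $\omega_\ell\le1/\ell$ and
$$
\log M\ge\ell C-2\log\ell-O(1),\qquad \log(1/\epsilon_\ell)\ge\ell E_s-O\big(\sqrt{\ell\log\ell}\big).
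$$

*Proof.* Take $p=q=P$, $n=\lfloor\ell-\kappa\sqrt{\ell\log\ell}\rfloor$ and $\gamma=\ell C-\kappa$, with $\kappa$ a large constant. For $u=\gamma-nC$, we have $\Delta=u+\mathbb E(G-u)^+=u+o(1)$ by (6) and the Cauchy–Schwarz inequality. Lemma 3 then gives (1) and the stated bounds. ∎

### D. Near the Corner Point: The Second-Order Region

Corollary 1 removes the square-root loss in message size, but its sensing bound loses more than $\sqrt\ell$. We now determine the best possible exchange. For $s,p>0$, define
$$
H(s,p)=\psi^{-1}\!\left(\frac{sPC_p}{p}\right)+sP\left(\lambda+\frac\mu p\right),\qquad r^\star(s)=\inf_{p>0}H(s,p).
$$

**Lemma 4.** The infimum is attained at a unique $p$, which lies in $(0,P)$. The function $r^\star$ is positive, continuous and strictly decreasing, with $r^\star(0^+)=\infty$ and $r^\star(\infty)=0$. Its graph is traced, for $0<p<P$, by
$$
z=\sqrt V\,Q^{-1}\!\left(\frac{\mu_p}{\mu}\right),\qquad s=\frac{p\,\psi(z)}{PC_p},\qquad r^\star=z+\frac{\mu+\lambda p}{C_p}\,\psi(z). \tag{8}
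$$

*Proof.* Put $z=\psi^{-1}(sPC_p/p)$, which increases with $p$. Then
$$
\frac{\partial H}{\partial p}=\frac{sP}{p^2}\left[\frac{\mu_p}{Q(z/\sqrt V)}-\mu\right].
$$
The bracket has a positive derivative in $p$, tends to $-\mu$ as $p\to0$, and is positive at $p=P$. Its unique zero is the minimizer, which proves (8). By the implicit function theorem, this zero is smooth in $s$, and
$$
\frac{dr^\star}{ds}=\frac{\partial H}{\partial s}=P\left(\lambda-\lambda_p\frac{\mu}{\mu_p}\right)<0.
$$
Since $\mu+\lambda p\ge C_p$, we have $r^\star\ge z+\psi(z)=\psi(-z)>0$. The two limits follow from
$$
\psi^{-1}(sP/2)\le r^\star(s)\le H(s,P)=\psi\big(-\psi^{-1}(sC)\big).\qquad∎
$$

**Theorem 2.** For decoder-terminated stop-feedback codes satisfying (1) and $\omega_\ell=o(\ell^{-1/2})$,
$$
\mathcal L=\{(r,s):\ s>0,\ r\ge r^\star(s)\}.
$$
The region is unchanged if we require $\omega_\ell\le1/\ell$ and allow no common randomness.

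*Proof of achievability.* Fix $s,p,\delta>0$, and put $t=sP/p$ and $z=\psi^{-1}(tC_p)$. Apply Lemma 3 with
$$
n=\lfloor\ell-t\sqrt\ell\rfloor,\qquad nq=P(\ell-s\sqrt\ell),\qquad \gamma=nC_q-(z+\delta)\sqrt\ell.
$$
By (7), $\Delta/\sqrt\ell\to\psi(z+\delta)<tC_p$. Since $pt=sP$, both constraints in (1) hold for large $\ell$. The detection error is at most $e^{-E_s(\ell-s\sqrt\ell)}$.

As $q-P=O(\ell^{-1/2})$, Taylor's formula gives $nC_q=\mu n+\lambda nq+O(1)$. Therefore
$$
\log M=\ell C-(z+\delta+\mu t+\lambda sP)\sqrt\ell-O(\log\ell),
$$
and the coefficient in parentheses is $H(s,p)+\delta$. Minimize over $p$ and let $\delta\to0$.

*Proof of the converse.* Let $(r,s)$ be achievable. Fix $r'>r$ and $s'>\max(s,0)$, and put
$$
L=\ell C-r'\sqrt\ell,\qquad a=P(\ell-s'\sqrt\ell).
$$
We cut each codeword where its energy reaches $a$. We then compare the information missing at the cut with what the remaining time and energy can supply.

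*Step 1: The cut.* By (3), $\Pr[A_\tau<a]\le e^{-c\sqrt\ell}$ for some $c>0$. Let $\nu_0=\inf\{n:A_n\ge a\}$. Set $\nu=\nu_0$ if $\nu_0\le\ell^2$ and $A_{\nu_0}\le\ell^2$, and set $\nu=0$ otherwise. With stop feedback, $\nu$ and $X^\nu$ are functions of $(U,W)$.

If $\nu=0$, then $A_\tau<a$, or $\tau>\ell^2$, or $A_\tau>\ell^2$. If $\tau<\nu$, then $A_\tau<a$. Hence
$$
\Pr[\nu=0]=O(1/\ell),\qquad \Pr[\tau<\nu]\le e^{-c\sqrt\ell}. \tag{9}
$$
Let $\bar\tau=\max(\tau,\nu)$. Since $\nu,A_\nu\le\ell^2$, we have $\mathbb E[\bar\tau]\le\ell+o(1)$ and $\mathbb E[A_{\bar\tau}]\le P\ell+o(1)$. Define the nonnegative variables
$$
D=\mu\nu+\lambda A_\nu,\qquad T=\bar\tau-\nu,\qquad F=A_{\bar\tau}-A_\nu.
$$
By (9), $\mathbb E[A_\nu]\ge a-O(1)$. Consequently,
$$
\mathbb E[F]\le Ps'\sqrt\ell+O(1),\qquad \mathbb E[D]+\mu\mathbb E[T]+\lambda\mathbb E[F]\le\ell C+o(1). \tag{10}
$$

*Step 2: The missing information.* Fix $p\ge0$. For every pair $0\le m\le n\le\ell^2$, apply Lemma 2 with $\eta=5\log\ell$, using the parameter $P$ up to time $m$ and $p$ afterwards. The resulting probabilities sum to $O(1/\ell)$, and $\log M-5\log\ell\ge L$ for large $\ell$.

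Thus, outside an event $\mathcal B$ of probability at most $\omega_\ell+O(1/\ell)=o(\ell^{-1/2})$, we have $\nu\le\tau\le\ell^2$ and, by (4),
$$
D+G+\mu_pT+\lambda_pF+G'\ge L.
$$
Here $G=\sum_{i\le\nu}\xi_P(X_i,\tilde Z_i)$ and $G'=\sum_{\nu<i\le\bar\tau}\xi_p(X_i,\tilde Z_i)$.

Outside $\mathcal B$, it follows that $(L-D-G)^+\le\mu_pT+\lambda_pF+|G'|$. On $\mathcal B$, use $(L-D-G)^+\le L+|G|$. Since $\mathbb E[G^2]=O(\ell)$ by (5), this event contributes $o(\sqrt\ell)$ to the mean. Applying (5) to $G'$ gives
$$
\mathbb E(L-D-G)^+\le\mu_p\mathbb E[T]+\lambda_p\mathbb E[F]+\lambda_p\sqrt{4\mathbb E[F]+2p^2\mathbb E[T]}+o(\sqrt\ell). \tag{11}
$$

*Step 3: The location of the cut.* For $p=0$, the right side of (11) does not involve $T$, and it is $O(\sqrt\ell)$ by (10). Since $\mathbb E[G\mid U,W]=0$, Jensen's inequality gives $\mathbb E(L-D)^+=O(\sqrt\ell)$. Together with (10), this shows that
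$$
\mathbb E[T]=O(\sqrt\ell),\qquad \mathbb E|D-\ell C|=O(\sqrt\ell).
$$
Similarly, (9) and $\mathbb E[A_\nu]\le P\ell+o(1)$ give $\mathbb E|A_\nu-P\ell|=O(\sqrt\ell)$. As $C=\mu+\lambda P$ and $\mu>0$, we conclude that $(\nu/\ell,A_\nu/\ell)\to(1,P)$ in probability.

*Step 4: The Gaussian limit.* Given $(U,W)$, the variable $D$ is constant and $G$ is the noise sum of a deterministic word. By Step 3, the conditional version of the supremum in (7) tends to zero in probability. It is at most $\sqrt V+\mathbb E[|G|\mid U,W]/\sqrt\ell$, which is bounded in mean square, so it also tends to zero in mean. Using the convexity of $\psi$, we obtain
$$
\frac{\mathbb E(L-D-G)^+}{\sqrt\ell}\ge\mathbb E\,\psi\!\left(\frac{D-L}{\sqrt\ell}\right)-o(1)\ge\psi\!\left(\frac{\mathbb E[D]-L}{\sqrt\ell}\right)-o(1). \tag{12}
$$

*Step 5: Optimization.* Pass to a subsequence along which $\mathbb E[T]/\sqrt\ell\to t$ and $\mathbb E[F]/\sqrt\ell\to v\le Ps'$. These limits do not depend on $p$. Since $\psi$ is decreasing, (10)–(12) yield
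$$
\psi(r'-\mu t-\lambda v)\le\mu_pt+\lambda_pv\qquad\text{for every }p\ge0.
$$
The left side is positive. Taking $p=0$ shows that $v>0$, and letting $p\to\infty$ shows that $t>0$. For $p=v/t$, the right side equals $vC_p/p$. Therefore
$$
r'\ge\psi^{-1}(vC_p/p)+v(\lambda+\mu/p)=H(v/P,p)\ge r^\star(v/P)\ge r^\star(s').
$$
Let $r'\downarrow r$ and $s'\downarrow\max(s,0)$. By Lemma 4, $s>0$ and $r\ge r^\star(s)$. The same lemma shows that the set of such pairs is closed. ∎

In the optimal code, $Q(z/\sqrt V)$ is the limiting probability that the second stage is needed, and (8) sets it equal to $\mu_p/\mu$. The incremental redundancy is therefore sent at a power strictly below $P$. This conserves energy for the first stage, which is delivered in every transmission.

### E. Removing the Trade-Off: Output Feedback

An encoder that sees the channel output can respond to bad noise by spreading a fixed amount of energy over more symbols.

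**Theorem 3.** With output feedback and common randomness, there are decoder-terminated codes satisfying (1) for which, for large $\ell$,
$$
\omega_\ell\le1/\ell,\qquad \log M\ge\ell C-O(\ell^{1/3}\log\ell),\qquad \epsilon_\ell=Q\big(\sqrt{\ell\,\mathrm{SNR}_2}/2\big).
$$
By (2), no decoder-terminated code has a smaller detection error.

*Proof.* Let $k=\lceil\ell^{2/3}\rceil$ and $n=\lfloor\ell-k-\ell^{1/3}\log\ell\rfloor$. The variable $U$ contains independent words $x(w)\sim\mathcal S(n,P)$ and $x(w,j)\sim\mathcal S(j,kP/j)$, for all messages $w$ and all integers $j\in[k/2,2k]$. On this interval, $h(j)=jC_{kP/j}$ satisfies
$$
h(k)=kC,\qquad h'(k)=\mu,\qquad h'\ge\mu_{P/2}>0,\qquad h''=O(1/k).
$$
The encoder proceeds in three steps.

1. It sends $x(W)$ and computes its noise sum $G$ from the feedback. If $|G|\le\sqrt\ell\log\ell$, it takes the least integer $J\in[k/2,2k]$ with $h(J)\ge kC-G$. Otherwise it takes $J=k$.
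2. It sends $J$ in a fixed number $O(\log\ell)$ of symbols $\pm\sqrt{8\log\ell}$. The decoder forms an integer estimate $\hat J\in[k/2,2k]$, which is wrong with probability $O(\ell^{-3})$. The encoder learns $\hat J$ from the feedback.
3. It sends $x(W,\hat J)$, followed by one symbol that brings the total energy to exactly $P\ell$. The decoder then stops.

The last step is possible because the earlier symbols use energy at most $(n+k)P+O(\log^2\ell)\le P\ell$. Equality therefore holds in (2).

When $|G|\le\sqrt\ell\log\ell$, Taylor's formula gives $J=k-G/\mu+O(1+G^2/k)$. Since $\mathbb E[G]=0$ and $\mathbb E[G^2]=O(\ell)$, (6) yields $\mathbb E[\hat J]\le k+O(\ell^{1/3})$. Thus $\mathbb E[\tau]\le\ell$.

For each message, the decoder adds the information densities of its two words, with parameters $P$ and $kP/\hat J$. It outputs a message whose sum is at least $\gamma=(n+k)C-\sqrt k\log\ell$.

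If $|G|\le\sqrt\ell\log\ell$ and $\hat J=J$, the sum for the true message is at least
$$
nC+G+h(J)+G'\ge(n+k)C+G',
$$
where $G'$ is the noise sum of the second word. By (6), the true message misses the threshold with probability $O(\ell^{-3})$.

The words of any other message are independent of the output. Markov's inequality and the shell estimate show that such a message passes with probability $O(\ell)e^{-\gamma}$. Taking $M=\lfloor e^\gamma\ell^{-3}\rfloor$ completes the proof. ∎

## V. Numerical Results

Table I compares exponents at rate $C$, in nats, for $\omega=0$ and the SNR values used in [6]. The exponent obtained there at this rate is $E_c=\frac12\log(1+\mathrm{SNR}_2/4)$. It grows logarithmically with the SNR, whereas the optimal exponents grow linearly.

**Table I. Detection exponents at capacity.**

| $\mathrm{SNR}_1=\mathrm{SNR}_2$ | $C$ | $E_c$ [6] | Decoder termination | Joint termination |
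|---|---|---|---|---|
| 10 dB | 1.20 | 0.63 | 1.25 | 5.00 |
| 15 dB | 1.74 | 1.09 | 3.95 | 15.81 |
| 20 dB | 2.31 | 1.63 | 12.50 | 50.00 |
| 25 dB | 2.88 | 2.19 | 39.53 | 158.11 |

Table II evaluates the boundary (8) at $\mathrm{SNR}_1=10$ dB. The last column is the back-off obtained when the second stage keeps the power $P$. In the first three rows, lowering that power reduces the back-off by more than a fifth.

**Table II. The second-order boundary for $P=10$.**

| $p$ | $s$ | $r^\star(s)$ | $H(s,P)$ |
|---|---|---|---|
| 1 | 0.013 | 0.90 | 1.15 |
| 3 | 0.096 | 0.41 | 0.55 |
| 6 | 0.339 | 0.14 | 0.18 |
| 9 | 0.879 | 0.020 | 0.022 |

## VI. Conclusion and Future Work

Under an expected-energy constraint, we replaced the known inner bounds for Gaussian ISAC with variable-length coding by the exact rate-exponent region. With vanishing decoding error, the two services do not compete at first order. For decoder-terminated stop-feedback codes with decoding error $o(\ell^{-1/2})$, they compete at order $\sqrt\ell$ along the curve (8), and output feedback removes this loss.

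We have not determined the second-order region under joint termination, the region for $\omega>0$ without common randomness, or the best order of the remainder in Theorem 3.
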